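# Optimal approximation of the continuous-time maximum likelihood estimator of a diffusion from discrete observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar diffusion $dX_t=\mu(X_t,\vartheta)\,dt+\sqrt\sigma\,b(X_t)\,dW_t$ is observed on $[0,T]$ with step $\delta=T/n\to0$. Huzak proved that the Euler estimator of $\vartheta$ lies within $O_{\mathbb P}(\sqrt\delta)$ of the maximum likelihood estimator $\hat\vartheta_T$ based on the whole path. We determine how close any function of the observations can come to $\hat\vartheta_T$. The optimal rate is $\delta/\sqrt T$ if $\sigma$ is known and, outside an explicit degenerate case, $\sqrt{\delta/T}$ if it is unknown. In both situations we give estimators, their limit laws, and lower bounds with the same constants. The results hold for fixed $T$, and for ergodic diffusions when $T\to\infty$ with no relation imposed between $T$ and $\delta$. In the ergodic case we also find the exact first-order error of the Euler estimator.

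**Key words.** diffusion processes, discrete observation, approximate maximum likelihood, lower bounds

## 1 Introduction

Consider a diffusion with values in an open interval $E\subseteq\mathbb R$, driven by a Brownian motion $W$ according to

$$X_t=x_0+\int_0^t\mu(X_r,\vartheta)\,dr+\int_0^t\sqrt\sigma\,b(X_r)\,dW_r. \tag{1}$$

The functions $\mu$ and $b$ are known, $\vartheta\in\Theta\subset\mathbb R^d$ and $\sigma>0$. The process is observed at times $0=t_0<\dots<t_n=T$ with mesh $\delta$. The maximum likelihood estimator (MLE) $\hat\vartheta_T$ based on the whole path cannot be computed from these data. We ask how well it can be approximated.

Let $\hat\vartheta_{n,T}$ maximize the Euler discretization of the log-likelihood. Le Breton [17] treated drifts linear in $\vartheta$. For nonlinear drifts, Huzak [13, Theorems 4.1 and 4.6] proved

$$\hat\vartheta_{n,T}-\hat\vartheta_T=O_{\mathbb P}(\sqrt\delta), \tag{2}$$

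both for fixed $T$ and for ergodic diffusions with $T\to\infty$. For fixed $T$, the normalized difference has a mixed normal limit. This was shown in [18], and in [14] for multidimensional diffusions. These results concern one estimator and do not say whether another one does better.

For a known diffusion coefficient, trapezoidal approximations of the likelihood and upper bounds for their error are studied in [20, 5]. The idea of removing the stochastic integral from the score before discretizing it is used in [22]. We claim no novelty for this construction, or for the order $\delta$ that it gives when $T$ is fixed and $\sigma$ is known.

Dacunha-Castelle and Florens-Zmirou [7] found that sampling loses Fisher information of order $\delta^2$ if $\sigma$ is known and of order $\delta$ otherwise. Our two rates agree with this dichotomy. The bias of Euler-type estimators and first-order efficiency are studied in [10, 16, 21], under polynomial conditions on $\delta$. Efficiency places an estimator only within $o_{\mathbb P}(T^{-1/2})$ of $\hat\vartheta_T$.

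For equidistant sampling we prove the following.

1. In the ergodic case, the Euler error is a bias of order $\delta$ plus a Gaussian term of order $\sqrt{\delta/T}$. So (2) is never sharp there.
2. If $\sigma$ is unknown, there is an estimator whose error is centered, asymptotically (mixed) normal, and of order $\sqrt{\delta/T}=n^{-1/2}$, however slowly $\delta\to0$. Its limiting covariance has rank at most one. Except in degenerate cases it is smaller than that of the Euler estimator, also for fixed $T$.
3. No estimator improves on this covariance in the local asymptotic minimax sense.
4. If $\sigma$ is known, the trapezoidal estimator has a (mixed) normal error of order $\delta/\sqrt T$. No estimator improves on its limit law at any single parameter value.

The ergodic results need weaker hypotheses than [13] and hold for every initial point. No mixing rate is assumed. The proofs use reversibility, and we treat only scalar diffusions.

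Several tools are adapted from other work. The basic estimate uses the forward–backward martingale argument of Lyons and Zheng [19]. For Riemann sums of a fixed function, related bounds, the constant $1/12$ and the optimality of the trapezoidal rule for Brownian motion are in [1, 2, 15]. Our estimator of $\sigma$ comes from a martingale estimating function in the sense of [4]. We represent a score as a conditional expectation, as Gobet [12] does, using the martingale method of [9]. Efficiency bounds for random targets are studied in [6].

Sections 2 and 3 fix the notation and define the estimators. Section 4 states the results, Section 5 gives examples, and Section 6 contains the proofs. The proofs of the lemmas are collected in the Appendix.

## 2 Notations

The set $\Theta$ is bounded, open and convex, and $k=\lfloor d/2\rfloor+3$. The Sobolev space $\mathbb H=W^{k,2}(\Theta)$, with norm $\|\cdot\|$, is a Hilbert space continuously embedded in $\mathcal C=C^2(\overline\Theta)$. We regard functions of $(x,\vartheta)$ as $\mathbb H$-valued functions of $x$. For $\phi\in\mathcal C$, let $\mathcal M(\phi)$ be the lexicographically smallest maximizer of $\phi$ on $\overline\Theta$. Let $\mathcal U$ be the set of $\phi\in\mathcal C$ whose maximizer is unique, lies in $\Theta$, and has a negative definite Hessian.

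The symbol $D$ denotes differentiation in $\vartheta$, and a prime denotes differentiation in $x$. We put

$$\lambda(x)=\int_{x_0}^x\frac{dz}{b(z)},\qquad Y=\lambda(X),\qquad \partial=b\,\frac d{dx}.$$

Thus $\partial$ is differentiation in $y=\lambda(x)$. We write $z^{\otimes2}=zz^\top$, $\nu(v)=\int v\,d\nu$, $I_i=(t_i,t_{i+1}]$ and $\Delta_iZ=Z_{t_{i+1}}-Z_{t_i}$. Sums run over $0\le i<n$ unless stated otherwise. The occupation measure and its trapezoidal version are

$$\Pi_T(v)=\frac1T\int_0^Tv(X_t)\,dt,\qquad \Pi_n(v)=\frac1T\sum_i\frac{v(X_{t_i})+v(X_{t_{i+1}})}2\,\Delta_it .$$

The path up to $T$ generates the $\sigma$-algebra $\mathcal F_T$, and the observations generate $\mathcal F_{n,T}$. A *statistic* is a Borel function of the observations. An asymptotic relation holds *on* an event $G$ if it holds after multiplication by $1_G$.

Let $\mathcal N$ be a standard normal vector independent of everything else. We write $Z_n\Rightarrow MN(0,\Sigma)$ on $G$ if

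$$\mathbb E[U1_G\psi(Z_n)]\to\mathbb E[U1_G\psi(\Sigma^{1/2}\mathcal N)]$$

for all bounded continuous $\psi$ and all bounded $\mathcal F_T$-measurable $U$.

A *loss* is a bounded Lipschitz function $w:\mathbb R^d\to[0,\infty)$ with convex symmetric sublevel sets, for example $|z|^2\wedge M$. Anderson's inequality [3] says that $\mathbb Ew(r+Z)\ge\mathbb Ew(Z)$ for every $r\in\mathbb R^d$ and every centered Gaussian vector $Z$.

## 3 Estimation method

Define

$$f=\frac\mu b,\qquad q=b^2\Big(\frac\mu{b^2}\Big)'=\partial f-b'f,\qquad V_s=\frac{f^2+sq}2,\qquad F(x)=\int_{x_0}^x\frac{\mu(z,\cdot)}{b^2(z)}\,dz .$$

By Itô's formula the continuous-time log-likelihood is, up to an increasing affine transformation,

$$\ell_T=\int_0^T\frac\mu{b^2}(X_t)\,dX_t-\frac12\int_0^Tf^2(X_t)\,dt=F(X_T)-T\,\Pi_T(V_\sigma). \tag{3}$$

We set $\hat\vartheta_T=\mathcal M(\ell_T)$. The Euler estimator is $\hat\vartheta_{n,T}=\mathcal M(\ell_{n,T})$, where

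$$\ell_{n,T}=\sum_i\frac\mu{b^2}(X_{t_i})\Delta_iX-\frac12\sum_if^2(X_{t_i})\Delta_it .$$

We discretize the last expression in (3) instead, with a trial value $s$ in place of $\sigma$:

$$\Lambda_{n,s}=F(X_T)-T\,\Pi_n(V_s),\qquad \tilde\vartheta_n(s)=\mathcal M(\Lambda_{n,s}).$$

If $\sigma$ is known, we use $\tilde\vartheta_n(\sigma)$. Otherwise the simplest choice of $s$ is

$$\bar\sigma_n=\frac1n\sum_i\frac{(\Delta_iY)^2}{\Delta_it}.$$

The bias of $\bar\sigma_n$ is of order $\delta$, which is negligible at the scale $n^{-1/2}$ when $T\delta\to0$. For the other regimes we correct it. Let $\Psi$ be the set of admissible pairs $\theta=(\vartheta,s)$. Put

$$\chi(z)=\min(z^2/\delta,\ \delta^{-1/4}),\qquad m(x,\theta)=\mathbb E_\theta[\chi(Y_\delta-Y_0)\mid X_0=x],$$

$$\Phi_n(s)=s+\frac1{n-1}\sum_{i=1}^{n-1}\Big(\chi(\Delta_iY)-m\big(X_{t_i},(\tilde\vartheta_n(s),s)\big)\Big),$$

with $\Phi_n(s)=s$ if $(\tilde\vartheta_n(s),s)\notin\Psi$. Let $\sigma_n^*$ be the result of applying $\Phi_n$ to $\bar\sigma_n$ exactly $\lceil\log_2n\rceil$ times. The function $m$ is determined by the model, but in general has no closed form.

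## 4 Main results

The true parameter is $\theta_0=(\vartheta_0,\sigma)\in\Psi$, and the initial point $x_0\in E$ is arbitrary. We write $\mathbb P=\mathbb P_{\theta_0}$, $\mu_0=\mu(\cdot,\vartheta_0)$ and $f_0=\mu_0/b$. The generator under $\theta_0$ is $\mathcal A$. For $h\in\mathbb R$, let $\mathbb P_{n,h}$ be the law of $X$ under $(\vartheta_0,\sigma e^{h/\sqrt n})$.

### 4.1 Fixed maximal observational time case

We make two assumptions.

**(A1)** $b\in C^3(E)$ and $b>0$. The derivatives $\partial^jD^l\mu$ with $j\le2$ and $l\le k$ exist and are continuous on $E\times\overline\Theta$.

**(A2)** The set $\Psi\subseteq\Theta\times(0,\infty)$ is open. For parameters in $\Psi$, solutions of (1) never leave $E$.

Let $G=\{\ell_T\in\mathcal U\}$ be the event that the MLE is unique, interior and nondegenerate. On $G$ put

$$\Pi=\Pi_T,\qquad\vartheta_*=\hat\vartheta_T,\qquad H=-T^{-1}D^2\ell_T(\hat\vartheta_T).$$

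With all derivatives evaluated at $\vartheta_*$, define

$$\begin{aligned}
\Sigma_0&=\frac\sigma{12}H^{-1}\Pi\big((D\partial V_\sigma)^{\otimes2}\big)H^{-1},&\gamma&=-\frac12H^{-1}\Pi(Dq),\\
\Sigma_1&=2\sigma^2\gamma^{\otimes2},&\Sigma_E&=\frac{\sigma^2}2H^{-1}\Pi\big((Dq)^{\otimes2}\big)H^{-1}.
\end{aligned} \tag{4}$$

**Theorem 4.1.** *Assume (A1–2). Let $T$ be fixed and $\delta\to0$. The following hold on $G$.*

*(i) For arbitrary subdivisions, $\tilde\vartheta_n(\sigma)-\hat\vartheta_T=O_{\mathbb P}(\delta)$ and $\tilde\vartheta_n(\bar\sigma_n)-\hat\vartheta_T=O_{\mathbb P}(\delta+n^{-1/2})$.*

*(ii) For equidistant subdivisions,*

$$\frac{\sqrt T}\delta\big(\tilde\vartheta_n(\sigma)-\hat\vartheta_T\big)\Rightarrow MN(0,\Sigma_0), \tag{5}$$

*and, with $\check\sigma_n=\bar\sigma_n$,*

$$\sqrt n\big(\tilde\vartheta_n(\check\sigma_n)-\hat\vartheta_T\big)\Rightarrow MN(0,\Sigma_1). \tag{6}$$

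**Theorem 4.2.** *In the setting of Theorem 4.1(ii), let $w$ be a loss and let $S_n$ be any $\mathbb R^d$-valued statistics. Then*

$$\liminf_n\mathbb E\Big[1_G\,w\Big(\frac{\sqrt T}\delta(S_n-\hat\vartheta_T)\Big)\Big]\ge\mathbb E\big[1_G\,w(\Sigma_0^{1/2}\mathcal N)\big], \tag{7}$$

$$\lim_{K\to\infty}\liminf_n\sup_{|h|\le K}\mathbb E_{n,h}\big[1_G\,w(\sqrt n(S_n-\hat\vartheta_T))\big]\ge\mathbb E\big[1_G\,w(\Sigma_1^{1/2}\mathcal N)\big]. \tag{8}$$

*Equality holds in (7) for $S_n=\tilde\vartheta_n(\sigma)$. It holds in (8) for $S_n=\tilde\vartheta_n(\bar\sigma_n)$ if $s\mapsto\mathbb P_{(\vartheta_0,s)}(G)$ is upper semicontinuous at $\sigma$, in particular if $\mathbb P(G)=1$.*

The choice of $S_n$ may depend on $\theta_0$. So (7) leaves no room for superefficiency.

**Remark 4.3.** The limiting covariance of $\sqrt n(\hat\vartheta_{n,T}-\hat\vartheta_T)$ found in [18, 14] is $\Sigma_E$ in our notation. We have

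$$\Sigma_E-\Sigma_1=\tfrac12\sigma^2H^{-1}\operatorname{Cov}_\Pi(Dq)H^{-1}.$$

Hence the Euler estimator has the optimal covariance only if $Dq(\cdot,\vartheta_*)$ is constant on the range of the path.

**Remark 4.4.** We do not assume $\mathbb P(G)=1$. Under hypotheses (H1a–4a) of [13], which allow unbounded parameter sets, the theorems apply to every open convex relatively compact subset. As these subsets exhaust the parameter set, $\mathbb P(G)\to1$.

### 4.2 Ergodic diffusions case

Now the sampling is equidistant. Limits are taken along any sequence with $T=T_n\to\infty$ and $\delta=T/n\to0$. The following assumptions involve the law of $X$ only under $\theta_0$.

**(B1)** $X$ is positive recurrent, with invariant law $\pi$.

**(B2)** There is a finite function $g\ge1$ in $L^6(\pi)$ such that, for $j\le2$, $l\le k$ and $\vartheta\in\overline\Theta$,

$$|\partial^jD^lf(\cdot,\vartheta)|+|\partial^jb'|\le g^{j+1}.$$

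**(B3)** $\pi((f(\cdot,\vartheta)-f_0)^2)>0$ for all $\vartheta\in\overline\Theta\setminus\{\vartheta_0\}$, and $I=\pi(Df(\cdot,\vartheta_0)^{\otimes2})$ is invertible.

The last assumption is needed only for the Euler estimator. Here $\mathbb E_\pi$ refers to the stationary process.

**(B4)** $g\in L^8(\pi)$, and $\sup_{t\le t_*}\mathbb E_\pi(b(X_t)/b(X_0))^8<\infty$ for some $t_*>0$.

In this case we define the quantities (4) with $\Pi=\pi$, $\vartheta_*=\vartheta_0$ and $H=I$. The event $G$ is the whole space, and $\Rightarrow MN$ means convergence in law to a normal distribution.

**Theorem 4.5.** *Assume (A1–2) and (B1–4). Then*

$$\hat\vartheta_{n,T}-\hat\vartheta_T=\delta B+n^{-1/2}N_n+o_{\mathbb P}(\delta+n^{-1/2}),$$

*where $N_n$ converges in law to $N(0,\Sigma_E)$ and*

$$B=\tfrac12I^{-1}\pi\big(b^{-2}D\mu(\cdot,\vartheta_0)\,\mathcal A\mu_0\big).$$

**Theorem 4.6.** *Assume (A1–2) and (B1–3).*

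*(i) The limit (5) holds.*

*(ii) The limit (6) holds with $\check\sigma_n=\sigma_n^*$. If $T\delta\to0$, it also holds with $\check\sigma_n=\bar\sigma_n$.*

*(iii) The bounds (7) and (8) hold for all losses and all statistics. The estimator in (i) gives equality in (7), and those in (ii) give equality in (8).*

**Remark 4.7.** Hypotheses (H1b–5b) of [13] imply all our assumptions, after changing the sign of $b$ if necessary. Indeed,

$$\partial f=\mu'-b'f,\qquad \partial^2f=b\mu''-b'\partial f-bb''f,\qquad \partial b'=bb'',\qquad\partial^2b'=bb'b''+b^2b'''.$$

By (H2b–3b), the left side in (B2) therefore has an envelope in $L^{32}(\pi)$, $L^{16}(\pi)$ and $L^8(\pi)$ for $j=0,1,2$ respectively. So $g$ can be taken in $L^{24}(\pi)$. Condition (B3) is (H4b–5b), and the second part of (B4) follows from [13, Lemma 6.5].

**Remark 4.8.** In the ergodic case $\Sigma_0$ is always positive definite. To see this, let $p$ be the invariant density of $Y$, and let $u=z^\top Df(\cdot,\vartheta_0)$ with $z\ne0$. Then

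$$z^\top DV_\sigma(\cdot,\vartheta_0)=\frac{\sigma\,\partial(pu)}{2p}.$$

The left side is $\pi$-integrable, so $pu$ has limits at both ends of the state space. These limits vanish, because $\int(pu)^2p^{-1}dy<\infty$ while $\int p^{-1}dy$ diverges at both ends by recurrence. Hence $\pi(DV_\sigma)=0$. If $z^\top DV_\sigma$ were constant, it would be zero, so $u=0$, contrary to (B3).

The identity $\pi(DV_\sigma)=0$ also gives $\gamma=\sigma^{-1}I^{-1}\pi(f_0Df)$. If $\mu$ is linear in $\vartheta$, then

$$\gamma=\vartheta_0/\sigma,\qquad \Sigma_1=2\vartheta_0^{\otimes2}.$$

In the degenerate case $\gamma=0$, (6) says that the error is $o_{\mathbb P}(n^{-1/2})$. We do not determine the optimal rate for unknown $\sigma$ in that case.

## 5 Examples

**Example 5.1** (Generalized logistic model). Let $\mu=(\alpha-\beta x^p)x$ and $b(x)=x$ on $(0,\infty)$. Here $\vartheta=(\alpha,\beta,p)$, $\overline\Theta\subset(0,\infty)^3$, and the true parameter satisfies $\alpha>\sigma/2$.

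Conditions (A1–2), (B1) and (B3) are checked in [13, Example 5.1]. Under $\pi$ the variable $x^p$ has a gamma law, so (B2) holds with $g=C(1+x^r)$ for large $r$. Condition (B4) follows from $X_t/X_0\le\exp(\alpha t+\sqrt\sigma W_t)$.

We have $q=-\alpha+\beta(1-p)x^p$. For $p\neq1$ the Euler covariance $\Sigma_E$ has rank three, while the optimal covariance $\Sigma_1$ has rank one.

**Example 5.2** (Cox–Ingersoll–Ross model). Let $\mu=\beta-\alpha x$, $b(x)=\sqrt x$ and $\vartheta_0=(\alpha,\beta)^\top$, with $\alpha>0$ and $A=2\beta/\sigma>1$. The invariant law is a gamma law with shape $A$.

We may take $g=C(x^{1/2}+x^{-1/2})$, so Theorem 4.6 applies when $A>3$. Since $\mathbb E_xX_t^4\le C(1+x^4)$ for $t\le1$, Theorem 4.5 applies when $A>4$. The condition in [13] is $A>16$.

Here $Dq=(0,-1/x)^\top$ and $\mathcal A\mu_0=-\alpha\mu_0$. Therefore

$$B=-\frac\alpha2\vartheta_0,\qquad\Sigma_1=2\vartheta_0^{\otimes2},\qquad\Sigma_E=\frac{A-1}{A-2}\,\Sigma_1 .$$

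The sign of $B$ agrees with the simulations in [13], where the Euler estimator falls below the MLE.

## 6 Proofs

We treat both regimes together. Until Section 6.1 we assume (A1–2) and (B1–2), and that either $T$ is fixed, or $T\to\infty$ and (B3) holds. Subdivisions are equidistant. For fixed $T$, the extra assumptions (B1–2) are removed afterwards by localization.

We write $\mathbb P_x$ and $\mathbb P_\pi$ for the laws under $\theta_0$ with the indicated initial condition, and $P_t$ for the semigroup. We use the standard facts that a positive recurrent scalar diffusion is reversible under $\mathbb P_\pi$ and satisfies the ergodic theorem from every initial point. Its invariant law is the normalized speed measure, which here has a positive continuous density.

With $a=f_0-\sigma b'/2$ we have

$$dY=a(X)\,dt+\sqrt\sigma\,dW,\qquad\mathcal A=a\,\partial+\tfrac\sigma2\partial^2 .$$

By (B2), in the norm of $C^k(\overline\Theta)$,

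$$f,\,a=O(g);\qquad f^2,\,q,\,\partial f,\,\partial a=O(g^2);\qquad\partial(f^2),\,\partial q,\,\mathcal Af,\,\mathcal Aa=O(g^3).$$

Put $\|v\|_\pi^2=\pi(\|v\|^2)$. Let $\kappa_n(t)=(t_i+t_{i+1})/2-t$ on $I_i$, and define

$$\xi_i=\frac{\Delta_iW}{\sqrt{\Delta_it}},\qquad\zeta_i=\frac{\sqrt{12}}{\delta^{3/2}}\int_{I_i}\kappa_n\,dW,\qquad Q_n=\frac1{\sqrt n}\sum_i(\xi_i^2-1).$$

All the $\xi_i$ and $\zeta_i$ are independent and standard normal. Riemann–Stieltjes integration by parts gives, for continuous $v$ and any subdivision,

$$T(\Pi_T-\Pi_n)(v)=\int_0^T\kappa_n(t)\,dv(X_t). \tag{9}$$

**Theorem 6.1.** *Let $v:E\to\mathbb H$ be $C^1$ with $\|\partial v\|_\pi<\infty$.*

*(i) For every deterministic piecewise $C^1$ function $\kappa$,*

$$\Big(\mathbb E\Big\|\int_0^T\kappa\,dv(X)\Big\|^2\Big)^{1/2}\le C\sqrt T\,\|\kappa\|_\infty\|\partial v\|_\pi .$$

*The constant depends only on the diffusion, on $x_0$, and on a positive lower bound for $T$.*

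*(ii) In $\mathbb H$,*

$$\frac{\sqrt T}\delta(\Pi_T-\Pi_n)(v)=\sqrt{\frac\sigma{12n}}\sum_i\partial v(X_{t_i})\,\zeta_i+o_{\mathbb P}(1).$$

The next lemma lets us pass from the stationary process to a fixed initial point.

**Lemma 6.2.** *For every $x\in E$ there is a constant $C_x$ such that $P_t(x,\cdot)\le C_x(1+t^{-1/2})\,\pi$ for all $t>0$.*

Let $\psi\ge0$ be a function, let $U\ge0$ be a functional of $(X_t)_{t\le\delta}$, and let $U_i$ be its shift by $t_i$. The lemma and the Markov property give

$$\mathbb E\sum_{i=1}^{n-1}U_i\le Cn\,\mathbb E_\pi U,\qquad\mathbb E_x\int_0^t\psi(X_r)\,dr\le 2C_x(t+\sqrt t)\,\pi(\psi). \tag{10}$$

Whenever we apply (10) to a sum of integrals over the intervals $I_i$, the term $i=0$ is negligible in probability. This is because, with probability tending to one, $X$ stays in a fixed compact neighbourhood of $x_0$ during $[0,\delta]$.

Next let $\psi\in L^p(\pi)$ be continuous, with values in a separable Banach space. Continuity of paths and stationarity give

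$$\psi(X_t)\to\psi(X_0)\quad\text{in }L^p(\mathbb P_\pi)\text{ as }t\to0. \tag{11}$$

Taking $p=1$ and using (10) and the ergodic theorem, we obtain

$$\Pi_T(\psi),\quad\Pi_n(\psi),\quad\frac1n\sum_i\psi(X_{t_i})\ \longrightarrow\ \Pi(\psi)\quad\text{in probability}. \tag{12}$$

*Proof of Theorem 6.1.* Call $v$ *regular* if $\partial v$ is a smooth compactly supported function of $y$.

(i) Let $v$ be regular and work under $\mathbb P_\pi$. Put $J=\int_0^T\kappa\,dv(X)$ and $A=\int_0^T\kappa\,\mathcal Av(X)\,dt$. By Itô's formula, $J-A$ has $L^2$ norm $\sqrt\sigma\|\kappa\|_{L^2}\|\partial v\|_\pi$. Reversing time in both $X$ and $\kappa$ changes the sign of $J$ and preserves $A$. By reversibility, $J+A$ has the same norm. Thus

$$(\mathbb E_\pi\|J\|^2)^{1/2}\le\sqrt\sigma\,\|\kappa\|_{L^2}\|\partial v\|_\pi . \tag{13}$$

For general $v$, cutting off and mollifying $\partial v$ gives regular $v_j$ with $v_j\to v$ locally uniformly and $\|\partial v_j-\partial v\|_\pi\to0$. Fatou's lemma extends (13) to $v$.

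Now split $(0,T]$ into the intervals $(r,2r]$ with $r=2^{-j}T$, $j\ge1$. By Lemma 6.2 and (13), the integral over $(r,2r]$ has $L^2(\mathbb P)$ norm at most $C(r+\sqrt r)^{1/2}\|\kappa\|_\infty\|\partial v\|_\pi$. Summing over $j$ proves (i).

(ii) Put

$$R(v)=\int_0^T\kappa_n\,dv(X)-\sqrt\sigma\int_0^T\kappa_n\,\partial v(X)\,dW.$$

By (i) and (10), its $L^2(\mathbb P)$ norm is at most $C\delta\sqrt T\|\partial v\|_\pi$.

The primitive $K_n(t)=\int_0^t\kappa_n$ vanishes at $0$ and $T$, and $|K_n|\le\delta^2/8$. For regular $v$, therefore,

$$R(v)=\int_0^T\kappa_n\,\mathcal Av(X)\,dt=-\int_0^TK_n\,d(\mathcal Av)(X),$$

which has norm $O(\delta^2\sqrt T)$ by (i). By approximation, $R(v)$ has norm $o(\delta\sqrt T)$ for every admissible $v$.

Finally, by (10) and (11), replacing $\partial v(X_t)$ by $\partial v(X_{t_i})$ on $I_i$ changes the stochastic integral by $o_{\mathbb P}(\delta\sqrt T)$. Together with (9) this proves (ii). ∎

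We need six more lemmas.

**Lemma 6.3.** *The set $\mathcal U$ is open in $\mathcal C$. The map $\mathcal M$ is continuously differentiable on $\mathcal U$, with*

$$\mathcal M'(\phi)\psi=-D^2\phi(\mathcal M\phi)^{-1}D\psi(\mathcal M\phi).$$

*In particular, as $\phi_1,\phi_2\to\phi\in\mathcal U$,*

$$\mathcal M\phi_1-\mathcal M\phi_2=\mathcal M'(\phi)(\phi_1-\phi_2)+o(\|\phi_1-\phi_2\|_{\mathcal C}).$$

**Lemma 6.4.** *Let $\theta=(\vartheta,s)\in\Psi$ and $t>0$. Put $c=s/\sigma$, $e=c^{-1}f(\cdot,\vartheta)-f_0$ and*

$$N=\sigma^{-1/2}\int_0^{ct}e(X_r)\,dW_r,\qquad L=\exp(N-\langle N\rangle/2).$$

*The law of $(X_r)_{r\le t}$ under $\theta$, started at $x$, is the law of $(X_{cr})_{r\le t}$ under $L\cdot\mathbb P_x$. Moreover, $\mathbb E_x|L-1-N|\le\mathbb E_x\langle N\rangle$.*

Take $\vartheta=\vartheta_0$, $t=T$ and $c=e^{h/\sqrt n}$. Then $\mathbb E\langle N\rangle=O(T/n)=O(\delta)$ by (10). So, uniformly for bounded $h$,

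$$\big\|\mathbb P_{n,h}\big((X_r)_{r\le T}\in\cdot\big)-\mathbb P\big((X_{cr})_{r\le T}\in\cdot\big)\big\|_{TV}\to0. \tag{14}$$

**Lemma 6.5.** *Fix $x\in E$. As $t\to0$, the total variation distance between the $\mathbb P_x$-law of $(Y_r-Y_0)_{r\le t}$ and the law of $(\sqrt\sigma W_r)_{r\le t}$ tends to zero. Moreover,*

$$\alpha_\delta(x):=\mathbb E_x\big[\mathbb E_x(\zeta_0\mid X_\delta)^2+|\mathbb E_x(\zeta_0^2\mid X_\delta)-1|\big]$$

*is at most $3$ and tends to zero as $\delta\to0$.*

**Lemma 6.6.** *Put*

$$\mathcal S_t=\frac12\Big(\frac{W_t^2}t-1\Big)+\mathcal R_t,\qquad\mathcal R_t=\int_0^t\Big(1-\frac rt\Big)\Big(W_r\,\partial a(X_r)+\frac{2a(X_r)}{\sqrt\sigma}\Big)dW_r .$$

*For every $x$, every bounded Borel $\psi$ and all $t,t'>0$,*

$$P_{t'}\psi(x)-P_t\psi(x)=\int_t^{t'}\mathbb E_x[\psi(X_r)\mathcal S_r]\,\frac{dr}r.$$

*The function $\omega_\delta(x)=\sup_{t\le2\delta}(\mathbb E_x\mathcal R_t^2)^{1/2}$ satisfies $\pi(\omega_\delta^2)=O(\delta)$.*

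**Lemma 6.7.** *Let $L_{n,h}$ be the likelihood ratio of the observations under $\mathbb P_{n,h}$ relative to $\mathbb P$. If $h_n\to h$, then*

$$L_{n,h_n}=\exp(hQ_n/2-h^2/4)+o_{\mathbb P}(1).$$

Expansions of this form are known under other hypotheses [8, 12]. We need one under the moment condition (B2) alone.

**Lemma 6.8.** $\bar\sigma_n-\sigma=\sigma n^{-1/2}Q_n+O_{\mathbb P}(\delta)$.

We now linearize the estimators. For fixed $T$ put $\phi=\ell_T/T$. For $T\to\infty$ put $\phi=\pi(\jmath)$, where $\jmath=ff_0-f^2/2$. In the latter case, (10) and (12) give

$$\frac{\ell_T}T=\Pi_T(\jmath)+\frac{\sqrt\sigma}T\int_0^Tf(X)\,dW=\Pi_T(\jmath)+O_{\mathbb P}(T^{-1/2})\to\phi$$

in probability in $\mathbb H$. By (B3), $\phi\in\mathcal U$, $\mathcal M\phi=\vartheta_0$ and $D^2\phi(\vartheta_0)=-I$. The point $\vartheta_0$ also maximizes $\Pi_T(\jmath)$, so Lemma 6.3 yields

$$\hat\vartheta_T-\vartheta_0=O_{\mathbb P}(T^{-1/2}). \tag{15}$$

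In both regimes, then, $G=\{\phi\in\mathcal U\}$, and $\mathcal M'(\phi)\psi=H^{-1}D\psi(\vartheta_*)$ on $G$. Also,

$$\frac{\Lambda_{n,s}-\ell_T}T=(\Pi_T-\Pi_n)(V_\sigma)-\frac{s-\sigma}2\,\Pi_n(q). \tag{16}$$

For fixed $T$, polygonal interpolations of the data converge uniformly to the path, and bounded continuous path functionals are dense in $L^1$. Hence every $\mathcal F_T$-measurable variable is a limit in probability of statistics. In both regimes we may therefore choose events $G_n\in\mathcal F_{n,T}$ with $\mathbb P(G_n\triangle G)\to0$, and matrix statistics $\Gamma_n$ with $\Gamma_n\to H^{-1}$ in probability on $G$. When $T\to\infty$, we take $G_n$ to be the whole space.

**Proposition 6.9.** *Relations (5) and (7) hold.*

*Proof.* Put $\bar\zeta_i=\mathbb E(\zeta_i\mid\mathcal F_{n,T})$. Since $\sqrt\sigma\,dW=dY-a\,dt$, the variable $\zeta_i$ is a functional of the path on $[t_i,t_{i+1}]$. By the Markov property, the $\zeta_i$ are conditionally independent given $\mathcal F_{n,T}$, and the conditional law of $\zeta_i$ depends only on $(X_{t_i},X_{t_{i+1}})$.

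In particular, the $\bar\zeta_i$ are martingale differences. By (10), Lemma 6.5 and dominated convergence,

$$\mathbb E\Big\|n^{-1/2}\sum_i\partial V_\sigma(X_{t_i})\bar\zeta_i\Big\|^2\le C\pi(g^6\alpha_\delta)+O(1/n)\to0 .$$

Apply Lemma 6.3 and Theorem 6.1(ii) to (16) with $s=\sigma$. The sum in Theorem 6.1(ii) is bounded in probability in $\mathcal C$. Its gradient can thus be evaluated at the statistic $\tilde\vartheta_n(\sigma)$ instead of $\vartheta_*$, at a cost $o_{\mathbb P}(1)$. On $G$ we obtain

$$\frac{\sqrt T}\delta(\tilde\vartheta_n(\sigma)-\hat\vartheta_T)=\Gamma_nZ_n+o_{\mathbb P}(1),\qquad Z_n=\frac1{\sqrt n}\sum_ic_i(\zeta_i-\bar\zeta_i).$$

Here $c_i=\sqrt{\sigma/12}\,D\partial V_\sigma(X_{t_i},\tilde\vartheta_n(\sigma))$ are statistics with $|c_i|\le Cg^3(X_{t_i})$.

Given $\mathcal F_{n,T}$, the summands of $Z_n$ are independent and centered. The conditional covariance of $Z_n$ differs from $n^{-1}\sum c_i^{\otimes2}$ by at most $C\pi(g^6\alpha_\delta)+O(1/n)$ in $L^1$. By (12), applied in $C(\overline\Theta)$, it converges to $H\Sigma_0H$ on $G$.

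For $U_i=g^3(X_{t_i})|\zeta_i-\bar\zeta_i|$ and $\varepsilon>0$ we have

$$\mathbb E\big(U_i^21_{\{U_i>\varepsilon\sqrt n\}}\mid X_{t_i}\big)\le\min\Big(g^6,\frac{48g^{12}}{\varepsilon^2n}\Big)(X_{t_i}).$$

By (10), the conditional Lindeberg sum therefore tends to zero in $L^1$. Apply the Lindeberg–Feller theorem along almost surely convergent subsequences. It shows that on $G$ the conditional law of $\Gamma_nZ_n$ converges to $N(0,\Sigma_0)$ in probability, in the bounded Lipschitz metric.

Let $U$ be bounded and $\mathcal F_T$-measurable, with $U=1$ if $T\to\infty$. Approximate $U1_G$ in $L^1$ by bounded statistics and condition on $\mathcal F_{n,T}$. For any statistics $R_n$ and any bounded Lipschitz $w$, this gives

$$\mathbb E\Big[U1_G\,w\Big(R_n+\frac{\sqrt T}\delta(\tilde\vartheta_n(\sigma)-\hat\vartheta_T)\Big)\Big]=\mathbb E\big[U1_G\,w(R_n+\Sigma_0^{1/2}\mathcal N)\big]+o(1).$$

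Taking $R_n=0$ proves (5). Taking $U=1$ and $R_n=\sqrt T\delta^{-1}(S_n-\tilde\vartheta_n(\sigma))$ proves (7), by Anderson's inequality. ∎

**Proposition 6.10.** *Suppose that statistics $\check\sigma_n$ satisfy*

$$\sqrt n(\check\sigma_n-\sigma)=\sigma Q_n+o_{\mathbb P}(1). \tag{17}$$

*Then (6) holds, and (8) holds for all $S_n$. For $S_n=\tilde\vartheta_n(\check\sigma_n)$ and $h_n\to h$,*

$$\mathbb E_{n,h_n}\big[1_Gw(\sqrt n(S_n-\hat\vartheta_T))\big]\le\mathbb E\big[1_Gw(\Sigma_1^{1/2}\mathcal N)\big]+\|w\|_\infty\big(\mathbb P_{n,h_n}(G)-\mathbb P(G)\big)+o(1). \tag{18}$$

*Proof.* **The limit law.** Put $\hat Q_n=\sqrt n(\check\sigma_n/\sigma-1)$ and $\phi_n=\Lambda_{n,\sigma}/T$. Let $\gamma_n=-\frac12\mathcal M'(\phi_n)\Pi_n(q)$ if $\phi_n\in\mathcal U$, and $\gamma_n=0$ otherwise. These are statistics, and $\gamma_n\to\gamma$ in probability on $G$. By (16) and Lemma 6.3,

$$\sqrt n\big(\tilde\vartheta_n(\check\sigma_n)-\tilde\vartheta_n(\sigma)\big)=\sigma\gamma_n\hat Q_n+o_{\mathbb P}(1)\quad\text{on }G_n. \tag{19}$$

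The variables $Q_n$ converge in law to $Q\sim N(0,2)$. For fixed $T$, this convergence is stable with $Q$ independent of $\mathcal F_T$, by the central limit theorem for realized quadratic variation [15, Theorem 5.4.2] applied to $W$. Since $\sqrt n\,\delta/\sqrt T=\sqrt\delta\to0$, relations (5) and (19) give (6).

**The target under local alternatives.** Let $h_n\to h$. By Lemma 6.7 and Le Cam's first lemma [23, Chapter 6], the laws of the observations under $\mathbb P_{n,h_n}$ are contiguous to those under $\mathbb P$. The laws of the full paths are singular when $h_n\neq0$, so $\hat\vartheta_T$ needs a separate argument.

Apply Theorem 6.1(i) with horizon $cT$ and step $c\delta$, where $c=e^{h_n/\sqrt n}$, and use (14). This shows that $(\Pi_T-\Pi_n)(f^2)$ and $(\Pi_T-\Pi_n)(q)$ are of order $\delta/\sqrt T$ in $\mathbb P_{n,h_n}$-probability. By contiguity, $\Pi_n(q)$ stays bounded in probability. Formula (3), now with $c\sigma$ in place of $\sigma$, gives

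$$\frac{\ell_T}T=\phi_n-\frac{\sigma h}{2\sqrt n}\Pi_n(q)+o_{\mathbb P_{n,h_n}}(n^{-1/2}).$$

Consider the oscillation of $\mathcal M'$ on the ball of radius $n^{-1/4}$ about $\phi_n$, set equal to $\infty$ if that ball is not contained in $\mathcal U$. It is a statistic. On $G_n$ it tends to zero in probability under $\mathbb P$, and hence under $\mathbb P_{n,h_n}$. It follows that $\mathbb P_{n,h_n}(G_n\setminus G)\to0$ and, by the mean value theorem,

$$\sqrt n\big(\hat\vartheta_T-\tilde\vartheta_n(\sigma)\big)=\sigma h\gamma_n+o_{\mathbb P_{n,h_n}}(1)\quad\text{on }G_n. \tag{20}$$

**The lower bound.** Put $R_n=\sqrt n(S_n-\tilde\vartheta_n(\sigma))$. For $M>0$ define

$$r_n(h)=\mathbb E\Big[1_{G_n}1_{\{|\hat Q_n|\le M\}}\,w(R_n-\sigma h\gamma_n)\,e^{h\hat Q_n/2-h^2/4}\Big]\le\|w\|_\infty e^{M^2/4}.$$

By (20) and Lemma 6.7, the risk in (8) at each fixed $h$ is at least $r_n(h)-o(1)$. Integrate over $|h|\le K$ against $\nu=N(0,\tau^2)$, use dominated convergence, and let $K\to\infty$. This shows that the left side of (8) is at least $\liminf_n\int r_n\,d\nu$.

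For fixed $z$, the measure $e^{hz/2-h^2/4}\nu(dh)$ is a multiple $d_\tau(z)$ of a normal law with variance $v_\tau=(1/2+\tau^{-2})^{-1}$. Write $\bar w(u)=\mathbb Ew(\xi u)$, where $\xi\sim N(0,1)$. Anderson's inequality gives

$$\int r_n\,d\nu\ge\mathbb E\big[1_{G_n}1_{\{|\hat Q_n|\le M\}}d_\tau(\hat Q_n)\,\bar w(\sigma\sqrt{v_\tau}\,\gamma_n)\big].$$

The right side converges to

$$\mathbb E\big[d_\tau(Q)1_{\{|Q|\le M\}}\big]\cdot\mathbb E\big[1_G\,\bar w(\sigma\sqrt{v_\tau}\,\gamma)\big].$$

Since $\mathbb Ed_\tau(Q)=1$, letting $M\to\infty$ and then $\tau\to\infty$ proves (8).

**Attainment.** Relation (19) involves only statistics, so it persists under $\mathbb P_{n,h_n}$. With (20), the normalized error of $\tilde\vartheta_n(\check\sigma_n)$ on $G_n$ is $\sigma\gamma_n(\hat Q_n-h)$, up to a term tending to zero in probability.

By Le Cam's third lemma [23, Chapter 6], under $\mathbb P_{n,h_n}$ the triple $(1_{G_n},1_{G_n}\gamma_n,\hat Q_n-h)$ converges in law to $(1_G,1_G\gamma,Q)$, distributed as under $\mathbb P$. Hence

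$$\mathbb P_{n,h_n}(G\setminus G_n)=\mathbb P_{n,h_n}(G)-\mathbb P(G)+o(1),$$

and (18) follows. ∎

### 6.1 Fixed maximal observational time case

*Proof of Theorems 4.1 and 4.2.* Suppose first that (B1–2) hold. Lemma 6.8 gives (17) for $\bar\sigma_n$. Propositions 6.9 and 6.10 then give Theorem 4.1(ii) and Theorem 4.2. For equality in (8), apply (18) along convergent subsequences of near-maximizers $h_n\in[-K,K]$.

For arbitrary subdivisions, (9) and Theorem 6.1(i) give $(\Pi_T-\Pi_n)(V_\sigma)=O_{\mathbb P}(\delta)$. The quantity $\Pi_n(q)$ is bounded on each path. The triangle and Cauchy–Schwarz inequalities give

$$\Big|\sqrt{\bar\sigma_n}-\Big(\frac\sigma n\sum_i\xi_i^2\Big)^{1/2}\Big|\le\Big(\frac1n\int_0^Ta^2(X_t)\,dt\Big)^{1/2}.$$

So $\bar\sigma_n-\sigma=O_{\mathbb P}(n^{-1/2})$. Theorem 4.1(i) follows from (16) and Lemma 6.3.

To remove (B1–2), let $J\subset E$ be a compact interval with $x_0$ in its interior. Choose $\varphi\in C_c^\infty(E)$ with $0\le\varphi\le1$ and $\varphi=1$ near $J$. Consider the model on $\mathbb R$ with coefficients

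$$\varphi\mu-(1-\varphi)x\qquad\text{and}\qquad\varphi b+1-\varphi.$$

It satisfies (A1–2) and (B1–2), with $g=C(1+|x|)$. Extend $S_n$ by zero outside $E^{n+1}$.

For every parameter, the two diffusions coincide until the hitting time $\tau_J$ of the boundary of $J$. On $\{\tau_J>T\}$, all estimators, events and matrices in the theorems coincide too. By (14) for the modified model,

$$\limsup_n\sup_{|h|\le K}\mathbb P_{n,h}(\tau_J\le T)\le\mathbb P(\tau_J\le2T).$$

By (A2), the right side tends to zero as $J\uparrow E$. All test functions and losses are bounded, so the assertions, including (18), pass to the original model. ∎

### 6.2 Ergodic case

The next lemma shows that $m(x,(\vartheta,s))$ has slope close to one in $s$ and slope $o(\sqrt\delta)$ in $\vartheta$. The second fact is what makes a relation between $T$ and $\delta$ unnecessary.

**Lemma 6.11.** *(i) The function*

$$z_\delta(x)=\Big(\mathbb E_x\sup_{t\le2\delta}\big|\chi(Y_t-Y_0)-\sigma W_t^2/\delta\big|^2\Big)^{1/2}$$

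*satisfies $\pi(z_\delta^2)\to0$.*

*(ii) There are functions $\beta_\delta\ge0$ with $\pi(\beta_\delta)\to0$ such that, for all $x$ and all $\theta=(\vartheta,s)\in\Psi$ with $\sigma/2\le s\le2\sigma$,*

$$|m(x,\theta)-m(x,\theta_0)-(s-\sigma)|\le\beta_\delta(x)\big(|s-\sigma|+\sqrt\delta\,|\vartheta-\vartheta_0|\big).$$

*Proof of Theorem 4.6.* By Propositions 6.9 and 6.10, it suffices to verify (17). For $\bar\sigma_n$ and $T\delta\to0$ this is Lemma 6.8, because $\sqrt n\,\delta=\sqrt{T\delta}$.

For $\sigma_n^*$, put

$$M_n=\frac1{n-1}\sum_{i=1}^{n-1}\big(\chi(\Delta_iY)-m(X_{t_i},\theta_0)\big).$$

The summands differ from $\sigma(\xi_i^2-1)$ by martingale differences with conditional variances at most $z_\delta^2(X_{t_i})$. By (10), $\sqrt nM_n=\sigma Q_n+o_{\mathbb P}(1)$.

The map $\mathcal M$ is Lipschitz near $\phi$. By (16), there are constants $r\in(0,\sigma/2)$ and $C$ with the following property. With probability tending to one, for all $|s-\sigma|\le r$,

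$$(\tilde\vartheta_n(s),s)\in\Psi,\qquad|\tilde\vartheta_n(s)-\tilde\vartheta_n(\sigma)|\le C|s-\sigma| .$$

By (5) and (15), $\sqrt\delta\,|\tilde\vartheta_n(\sigma)-\vartheta_0|=O_{\mathbb P}(n^{-1/2})$. Lemma 6.11(ii) and (10) therefore give random variables $\varepsilon_n=o_{\mathbb P}(1)$ such that, with probability tending to one,

$$|\Phi_n(s)-\sigma-M_n|\le\varepsilon_n\big(|s-\sigma|+n^{-1/2}\big)\quad\text{for all }|s-\sigma|\le r. \tag{21}$$

With probability tending to one we also have $\varepsilon_n\le1/2$, $|M_n|+n^{-1/2}\le r/2$ and $|\bar\sigma_n-\sigma|\le r$. Then the iterates $s_j=\Phi_n^j(\bar\sigma_n)$ remain in $[\sigma-r,\sigma+r]$. By induction,

$$|s_j-\sigma|\le2^{-j}r+2|M_n|+n^{-1/2}.$$

For $j=\lceil\log_2n\rceil-1$ the right side is $O_{\mathbb P}(n^{-1/2})$. One more application of (21) gives $\sigma_n^*=\sigma+M_n+o_{\mathbb P}(n^{-1/2})$, which is (17). ∎

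*Proof of Theorem 4.5.* For $t\in I_i$ put $\rho_t=b(X_t)/b(X_{t_i})$ and $\psi_t=f(X_{t_i})\rho_t-f(X_t)$. Substituting (1) gives $\ell_{n,T}-\ell_T=J_1+J_2+J_3$, where

$$\begin{aligned}
J_1&=\sum_i\int_{I_i}\big(\jmath(X_{t_i})-\jmath(X_t)\big)\,dt,\\
J_2&=\sum_i\frac fb(X_{t_i})\int_{I_i}\big(\mu_0(X_t)-\mu_0(X_{t_i})\big)\,dt,\\
J_3&=\sqrt\sigma\int_0^T\psi_t\,dW_t .
\end{aligned}$$

Theorem 6.1(i), with $\kappa(t)=t-t_{i+1}$ on $I_i$, gives $J_1=O_{\mathbb P}(\delta\sqrt T)$.

By Itô's formula,

$$J_2=\sum_if(X_{t_i})\int_{I_i}(t_{i+1}-t)\,\rho_t\Big(\frac{\mathcal A\mu_0}b(X_t)\,dt+\sqrt\sigma\,\mu_0'(X_t)\,dW_t\Big).$$

Here $\mu_0'=O(g^2)$ and $\mathcal A\mu_0/b=O(g^3)$. Work under $\mathbb P_\pi$ with $t\le\delta$, and use (B4) and Hölder's inequality.

The variables $f(X_0)\rho_t\mu_0'(X_t)$ are bounded in $L^2$. By (10), the martingale part of $J_2$ is $O_{\mathbb P}(\delta\sqrt T)$. The variables $f(X_0)\rho_t(\mathcal A\mu_0/b)(X_t)$ are bounded in $L^{8/5}$, so they converge in $L^1$ to $(f\mathcal A\mu_0/b)(X_0)$ as $t\to0$. By (10) and (12),

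$$J_2=\tfrac12T\delta\,\big(\pi(f\mathcal A\mu_0/b)+o_{\mathbb P}(1)\big).$$

On $I_0$ we have

$$d\psi_t=\sqrt\sigma\big(f(X_0)\rho_tb'(X_t)-\partial f(X_t)\big)dW_t+\Big(f(X_0)\rho_t\frac{\mathcal Ab}b(X_t)-\mathcal Af(X_t)\Big)dt.$$

Since $\mathcal Ab/b=O(g^2)$, the $dt$ coefficient is bounded in $L^2(\mathbb P_\pi)$. The $dW$ coefficient is bounded in $L^{8/3}(\mathbb P_\pi)$, so it converges in $L^2$ to $-\sqrt\sigma\,q(X_0)$. Hence $\mathbb E_\pi\|\psi_t+\sqrt\sigma\,q(X_0)W_t\|^2=o(t)$. By (10),

$$J_3=-\frac{\sigma\delta}2\sum_iq(X_{t_i})(\xi_i^2-1)+o_{\mathbb P}(\delta\sqrt n).$$

Divide by $T=n\delta$ and apply Lemma 6.3. This gives the expansion, with

$$N_n=-\frac\sigma{2\sqrt n}\,I^{-1}\sum_iDq(X_{t_i},\vartheta_0)(\xi_i^2-1).$$

The predictable covariance of $N_n$ tends to $\Sigma_E$ by (12). Lyapunov's condition holds by (10), since $|Dq|^4=O(g^8)$. The martingale central limit theorem completes the proof. ∎

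## Appendix

*Proof of Lemma 6.2.* We work in the coordinate $y=\lambda(x)$. Choose $r_0>0$ with $J=[y-r_0,y+r_0]\subset\lambda(E)$. For $r\in[r_0/2,r_0]$, let $\tau$ be the exit time from $(y-r,y+r)$. Up to time $\tau\wedge1$, the law of $Y$ has density

$$\exp\Big(\frac1\sigma\int_y^{Y_{\tau\wedge1}}a(z)\,dz-\frac12\int_0^{\tau\wedge1}\Big(\frac{a^2}\sigma+\partial a\Big)(Y_u)\,du\Big)\le C$$

relative to the law of $y+\sqrt\sigma W$. The Brownian first passage densities to $y\pm r$ are bounded uniformly in such $r$. For $\psi\ge0$ and $t\le1$, the strong Markov property therefore gives

$$P_t\psi(y)\le Ct^{-1/2}\int_J\psi(z)\,dz+C\int_0^t\big(P_u\psi(y+r)+P_u\psi(y-r)\big)\,du .$$

Average over $r$. On $J$, Lebesgue measure is at most $C\pi$, and $\pi(P_u\psi)=\pi(\psi)$. This proves the claim for $t\le1$. For $t>1$, apply the case $t=1$ to $P_{t-1}\psi$. ∎

*Proof of Lemma 6.3.* The map $(\psi,\vartheta)\mapsto D\psi(\vartheta)$ is $C^1$ on $\mathcal C\times\Theta$. Let $\phi\in\mathcal U$. By the implicit function theorem, every $\psi$ near $\phi$ has exactly one critical point in a small ball about $\mathcal M\phi$. This point is a $C^1$ function of $\psi$ with the stated derivative, and the Hessian there is negative definite.

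By compactness, all maximizers of $\psi$ lie in that ball once $\psi$ is uniformly close enough to $\phi$. So the critical point is the unique maximizer. ∎

*Proof of Lemma 6.4.* Under $\theta$, the process $(Y_{r/c})_r$ has diffusion coefficient $\sqrt\sigma$ and drift $a+e$. By (A2), neither this process nor $Y$ under $\theta_0$ explodes. Apply Girsanov's theorem up to the exit times from compact intervals and let the intervals increase to $E$. This gives the first assertion and $\mathbb E_xL=1$.

By (10), $\mathbb E_x\langle N\rangle<\infty$. In the identity

$$L-1-N=(L-1-\log L)-\tfrac12\langle N\rangle,$$

both $L-1-\log L$ and $\frac12\langle N\rangle$ are nonnegative with mean $\frac12\mathbb E_x\langle N\rangle$. This gives the inequality. ∎

*Proof of Lemma 6.5.* Replace $a$ by a bounded drift on $\mathbb R$ that agrees with it near the starting point. This changes the law on $[0,t]$ by at most an exit probability, which tends to zero. For a bounded drift, the Girsanov density tends to one in $L^1$. This proves the first assertion.

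Define $\zeta'$ like $\zeta_0$, with $Y/\sqrt\sigma$ in place of $W$. Then $\zeta'-\zeta_0\to0$ almost surely. Under the Brownian law, $\zeta'$ is standard normal and independent of $Y_\delta$. Hence, for bounded Lipschitz $\varphi$,

$$\sup_{|\psi|\le1}\Big|\mathbb E_x\big[(\varphi(\zeta_0)-\mathbb E_x\varphi(\zeta_0))\,\psi(X_\delta)\big]\Big|\to0 .$$

Since $\zeta_0\sim N(0,1)$, truncation extends this to $\varphi(z)=z$ and $\varphi(z)=z^2$. Thus $\mathbb E_x(\zeta_0\mid X_\delta)\to0$ and $\mathbb E_x(\zeta_0^2\mid X_\delta)\to1$ in $L^1$. The first of these is bounded in $L^4$, so it also converges in $L^2$. The bound $\alpha_\delta\le3$ follows from Jensen's inequality. ∎

*Proof of Lemma 6.6.* By (10), $\mathbb E_x\int_0^tg^6(X_r)\,dr<\infty$. By Hölder's inequality,

$$\omega_\delta^2(x)\le C\,\mathbb E_x\int_0^{2\delta}\big(W_r^2g^4(X_r)+g^2(X_r)\big)dr<\infty,$$

and the $\pi$-integral of the right side is $O(\delta)$. Itô's formula and Doob's inequality also give $\sup_{r\le t}|a(X_r)|\in L^2(\mathbb P_x)$.

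Let $\psi$ be smooth and compactly supported in the coordinate $y$. Put $u(r,\cdot)=P_{t-r}\psi$. This is a bounded limit of solutions of the backward equation on bounded intervals with zero boundary values. Since $a\in C^2$, interior Schauder estimates [11, Chapter 3] show that $u$ and $\partial u$ are $C^{1,2}$ for $r<t$, and that $u_r+\mathcal Au=0$. By Dynkin's formula, $\mathcal Au=P_{t-r}\mathcal A\psi$, which is bounded.

Put $U_r=\partial u(r,X_r)$. Then

$$\psi(X_t)=P_t\psi(x)+\sqrt\sigma\int_0^tU_r\,dW_r. \tag{22}$$

This martingale is bounded, so $\int_0^tU_r^2\,dr$ has all moments. Differentiating the backward equation gives

$$dU_r=-\partial a\,U_r\,dr+\frac2{\sqrt\sigma}(\mathcal Au-aU_r)\,dW_r .$$

Consequently $(t-r)W_rU_r$ has drift

$$\frac{2(t-r)}{\sqrt\sigma}\mathcal Au-U_r\Big(W_r+(t-r)\Big(W_r\,\partial a+\frac{2a}{\sqrt\sigma}\Big)\Big),$$

which is integrable on $[0,t]\times\Omega$. The square root of the quadratic variation of its martingale part is at most

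$$C\Big(1+\sup_{r\le t}|W_r|\Big)\Big(1+\sup_{r\le t}|a(X_r)|\Big)\Big(1+\int_0^tU_r^2\,dr\Big)^{1/2}.$$

This is integrable by Hölder's inequality, so the martingale part has mean zero.

The mean of $(t-r)W_rU_r$ vanishes at $r=0$. It tends to zero along some sequence $r\uparrow t$, because $\int_0^t\mathbb E_xU_r^2\,dr<\infty$. So the drift integrates to zero in mean. Since $\mathbb E_x\mathcal Au(r,X_r)=P_t\mathcal A\psi(x)$, we get

$$\frac{t^2}{\sqrt\sigma}P_t\mathcal A\psi(x)=\mathbb E_x\int_0^tU_r\Big(W_r+(t-r)\Big(W_r\,\partial a+\frac{2a}{\sqrt\sigma}\Big)\Big)dr=\frac t{\sqrt\sigma}\,\mathbb E_x[\psi(X_t)\mathcal S_t].$$

The last step is the Itô isometry with (22). Integrating in $t$ proves the formula for smooth $\psi$. Both sides are integrals of $\psi$ against finite signed measures, so it holds for all bounded Borel $\psi$. ∎

*Proof of Lemma 6.7.* Put $c=e^{h_n/\sqrt n}$. By (14), it suffices to compare the chains with kernels $P_{c\delta}$ and $P_\delta$. By Lemma 6.5, the factor for the first transition tends to one in probability.

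By Lemma 6.2, the $\mathbb P_\pi$-law of $(X_0,X_r)$ has a density $p_r$ relative to $\pi\otimes\pi$. Put $\varrho_r(X_0,X_r)=\mathbb E_\pi(\mathcal S_r\mid X_0,X_r)$. By Lemma 6.6, we may choose $p_r$ absolutely continuous in $r$, with derivative $\varrho_rp_r/r$. Apply the chain rule to $\sqrt{p_r+\varepsilon}$ and let $\varepsilon\downarrow0$. In $L^2(\pi\otimes\pi)$ this gives

$$\sqrt{p_t}-\sqrt{p_\delta}=\frac12\int_\delta^t\varrho_r\sqrt{p_r}\,\frac{dr}r . \tag{23}$$

In particular, $\|\sqrt{p_r}-\sqrt{p_\delta}\|_2=O(n^{-1/2})$, uniformly for $r$ between $\delta$ and $c\delta$.

Define the bounded function

$$\varphi_M(x,x')=\min\Big(M,\ \frac{(\lambda(x')-\lambda(x))^2}{2\sigma\delta}-\frac12\Big).$$

Uniformly for the same $r$,

$$\|(\varrho_r-\varphi_M)\sqrt{p_r}\|_2\le\|\mathcal S_r-\varphi_M(X_0,X_r)\|_{L^2(\mathbb P_\pi)}\to\big\|\big(\tfrac12(\xi_0^2-1)-M\big)^+\big\|_{L^2}.$$

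The limit tends to zero as $M\to\infty$. For fixed $M$, we also have $\|\varphi_M(\sqrt{p_r}-\sqrt{p_\delta})\|_2\to0$.

Put $\eta_i=\sqrt{p_{c\delta}/p_\delta}\,(X_{t_i},X_{t_{i+1}})-1$. Insert the last two estimates in (23) with $t=c\delta$, and let $M\to\infty$ after $n\to\infty$. We obtain

$$\mathbb E_\pi\Big(\sqrt n\,\eta_0-\frac h4(\xi_0^2-1)\Big)^2\to0,\qquad n\int_{\{p_\delta=0\}}p_{c\delta}\,d(\pi\otimes\pi)\to0. \tag{24}$$

Write $\mathbb E_i=\mathbb E(\cdot\mid\mathcal F_{t_i})$, and let sums run over $1\le i<n$. By (10) and the first part of (24), in probability,

$$\max_i|\eta_i|\to0,\qquad\sum\eta_i^2\to\frac{h^2}8,\qquad\sum\mathbb E_i\eta_i^2\to\frac{h^2}8,\qquad\sum(\eta_i-\mathbb E_i\eta_i)-\frac h4Q_n\to0 .$$

The quantity $-\mathbb E_i(2\eta_i+\eta_i^2)$ is the $P_{c\delta}(X_{t_i},\cdot)$-mass of the set $\{p_\delta(X_{t_i},\cdot)=0\}$. Its sum tends to zero by the second part of (24). Thus $2\sum\mathbb E_i\eta_i\to-h^2/8$, and

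$$2\sum\log(1+\eta_i)=2\sum\eta_i-\sum\eta_i^2+o_{\mathbb P}(1)=\frac h2Q_n-\frac{h^2}4+o_{\mathbb P}(1).\qquad∎$$

*Proof of Lemma 6.8.* With $A_i=\int_{I_i}a(X_t)\,dt$ we have

$$\bar\sigma_n-\sigma-\frac{\sigma Q_n}{\sqrt n}=\frac1T\sum_iA_i^2+\frac{2\sqrt\sigma\,\delta}T\sum_ia(X_{t_i})\Delta_iW+\frac{2\sqrt\sigma}T\sum_i\big(A_i-\delta a(X_{t_i})\big)\Delta_iW .$$

By (10), the first two terms are $O_{\mathbb P}(\delta)$ and $O_{\mathbb P}(\delta/\sqrt T)$. By (13), the variable $A_0-\delta a(X_0)=\int_0^\delta(\delta-t)\,da(X_t)$ has $L^2(\mathbb P_\pi)$ norm $O(\delta^{3/2})$. The Cauchy–Schwarz inequality and (10) show that the third term is $O_{\mathbb P}(\delta)$. ∎

*Proof of Lemma 6.11.* Put $Z_t=\chi(Y_t-Y_0)$ and $Z_t^0=\sigma W_t^2/\delta$.

(i) Let $A=\delta^{-1/2}\int_0^{2\delta}|a(X_r)|\,dr$ and $R=\sqrt{\sigma/\delta}\,\sup_{t\le2\delta}|W_t|$. Then

$$\sup_{t\le2\delta}|Z_t-Z_t^0|\le A(A+2R)+(R^2-\delta^{-1/4})^+ .$$

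We have $\mathbb E_\pi A^4=O(\delta^2)$. The law of $R$ does not depend on $\delta$ and has all moments. This proves (i).

(ii) Use Lemma 6.4 with $t=\delta$, so that $m(x,\theta)=\mathbb E_x[Z_{c\delta}L]$. We treat the change of time and the change of drift separately.

For the change of time, Lemma 6.6 gives

$$\mathbb E_xZ_{c\delta}-m(x,\theta_0)=\int_\delta^{c\delta}\mathbb E_x[Z_r\mathcal S_r]\,\frac{dr}r .$$

Now $\mathbb E_x[Z_r^0(\mathcal S_r-\mathcal R_r)]=\sigma r/\delta$, whose integral against $dr/r$ is $s-\sigma$. The Cauchy–Schwarz inequality yields

$$|\mathbb E_xZ_{c\delta}-m(x,\theta_0)-(s-\sigma)|\le C|s-\sigma|\,\big(z_\delta(1+\omega_\delta)+\omega_\delta\big)(x).$$

For the change of drift, define

$$g_1^2(x)=\frac1\delta\mathbb E_x\int_0^{2\delta}g^2(X_r)\,dr,\qquad g_2^2(x)=\frac1\delta\mathbb E_x\int_0^{2\delta}\|f(X_r)-f(x)\|^2dr .$$

Then $\pi(g_1^2)=O(1)$, and $\pi(g_2^2)\to0$ by (11). Put $N^0=\sigma^{-1/2}e(x)W_{c\delta}$. Since $\Theta$ is convex,

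$$\mathbb E_x\langle N\rangle\le C\delta|\theta-\theta_0|^2g_1^2(x),\qquad\mathbb E_x(N-N^0)^2\le C\delta|\theta-\theta_0|^2g_2^2(x).$$

By the symmetry of Brownian motion, $\mathbb E_x[Z_{c\delta}^0N^0]=0$. We also have $0\le Z_t\le\delta^{-1/4}$, and $|\theta-\theta_0|$ is bounded. Lemma 6.4 thus gives

$$\begin{aligned}
|\mathbb E_x[Z_{c\delta}(L-1)]|&\le|\mathbb E_x[Z_{c\delta}N]|+\delta^{-1/4}\mathbb E_x\langle N\rangle\\
&\le C\sqrt\delta\,|\theta-\theta_0|\,\big(z_\delta g_1+g_2+\delta^{1/4}g_1^2\big)(x).
\end{aligned}$$

The assertion follows with

$$\beta_\delta=C\big(z_\delta(1+\omega_\delta+g_1)+\omega_\delta+g_2+\delta^{1/4}g_1^2\big),$$

whose $\pi$-integral tends to zero by the Cauchy–Schwarz inequality. ∎
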